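# Local-EM at Large Bandwidths and the Degree of the Local Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

The local-EM algorithm of Fan, Stafford and Brown (2011) estimates an intensity from interval or area censored counts by fitting local polynomials of degree $p$ to its logarithm. Existing convergence theory treats $p=0$ and suggests that a large bandwidth is enough for convergence. We determine when this is so. The setting is a bounded convex window in $\mathbb R^d$, convex censoring regions, arbitrary positive offsets, a radial kernel with a smooth nondegenerate peak, and data for which the M-step cannot degenerate.

If $p=0$, or if $d=1$ and $p\le2$, the iterates converge from every starting value once the bandwidth is large. For every other pair $(d,p)$ there is a fixed data set, with a nonconstant offset, on which they fail to converge at every large bandwidth from an open set of starting values. For local linear disease mapping, one map with five tracts and four cases is enough. With $n$ cases, oscillations of a fixed size can persist up to bandwidth $2^n$.

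**Keywords:** area censoring; EMS algorithm; Hopf bifurcation; intensity estimation; local likelihood; offsets

## 1 Introduction

This paper concerns the convergence of local-EM algorithms. Such an algorithm spreads each censored event over its region according to the current estimate. It then maximizes a local likelihood (Loader, 1999), in which the log intensity is replaced by a polynomial of degree $p$. Fan et al. (2011) formulated the method for any degree, in time or space and with offsets. They showed that discretizing it gives an EMS algorithm in the sense of Silverman et al. (1990).

Their main convergence result is that, for locally constant density estimation, the iteration is globally convergent when the bandwidth is large. This addressed a conjecture of Braun et al. (2005). For intensity estimation they give only a local argument, based on Green (1990), and report never having seen a failure at large bandwidths. Other work on EMS also treats a fixed linear smoother, which corresponds to $p=0$; see Latham (1995) and Crucinio et al. (2023) for the existence of fixed points. Nychka (1990) and Eggermont and LaRiccia (1995) obtain an objective function by altering the smoothing step. We know of no earlier convergence theorem or counterexample for $p\ge1$.

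There is a good reason to expect the degree to be irrelevant. As the bandwidth grows, local likelihood tends to ordinary likelihood (Hjort and Jones, 1996; Eguchi and Copas, 1998). Local-EM therefore tends to a true EM algorithm, which is an ascent method (Dempster et al., 1977). Nevertheless, under the conditions of §2, a large bandwidth guarantees convergence for all data and offsets exactly when

$$p=0,\qquad\text{or}\qquad d=1\ \text{ and }\ p\le 2 .$$

The threshold comes from counting dimensions. At a stationary point, the Hessian of the limiting log likelihood is negative definite on polynomials of degree at most $p/2$. In the cases above this leaves at most one flat direction, and motion in one direction is monotone. In all other cases there is room for a flat plane, and we show that the kernel can make the iterates rotate in it.

Both mechanisms have precedents. Convergence in the presence of one neutral direction is an idea of Hale and Raugel (1992) and Brunovský and Poláčik (1997). Cycles caused by perturbing a gradient system are known in selection–mutation models (Hofbauer, 1985). Boyles (1983) gave a generalized EM sequence that winds around a circle.

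The paper is arranged as follows. Notation and assumptions are in §2. In §3 we state the classification and prove its positive half. The negative half is proved in §4 for $p\ge2$, and in §5 for $p=1$ by explicit examples. Consequences and limitations are discussed in §6, and one construction is deferred to the appendix.

## 2 Some preliminary details

### 2.1 The data and the algorithm

The window $\mathcal M\subset\mathbb R^d$ and the regions $S_1,\dots,S_n\subset\mathcal M$ are compact convex sets with nonempty interior. Regions may overlap, and $N_i>0$ cases are recorded in $S_i$. The offset $\mathcal O$, summed over all maps or subjects, is measurable and bounded away from $0$ and $\infty$. Put $\nu(\mathrm du)=\mathcal O(u)\,\mathrm du$. Regions without cases enter only through $\nu$.

As in Fan et al. (2011), the offset of each map is constant on each of its regions, so it cancels from the E-step. Any positive step function $\mathcal O$ can arise in this way: give each $S_i$ its own map with a small constant offset, and let a further map without cases carry the remainder.

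We work with $g=\log\lambda$ in the space $\mathcal B$ of bounded Borel functions on $\mathcal M$, with the supremum norm. Let $\mathcal P_p$ denote the polynomials of total degree at most $p$. The E-step forms the measure

$$\mu_g=\sum_iN_iE_{i,g},\qquad E_{i,g}\phi=\int_{S_i}\phi e^g\Big/\int_{S_i}e^g .$$

Write $K_x(u)=K\{(u-x)/h\}/K(0)$. For each $x\in\mathcal M$, the M-step maximizes $\mu_g(K_x\pi)-\nu(K_xe^\pi)$ over $\pi\in\mathcal P_p$. The maximizer $\pi_x$ solves

$$\mu_g(K_x\psi)=\nu(K_x\psi e^{\pi_x})\qquad\text{for all }\psi\in\mathcal P_p, \tag{1}$$

and the new log intensity is $x\mapsto\pi_x(x)$. This is iteration (3) of Fan et al. (2011).

Two conditions are assumed throughout.

**(K)** $K(u)=K_0(|u|^2)$, where $K_0$ is smooth near $0$ and $K_0(0)>0>K_0'(0)$.

**(N)** No nonzero member of $\mathcal P_p$ is nonnegative on $\mathcal M$ and has a zero in every $S_i$.

The Gaussian, Epanechnikov and biweight kernels satisfy (K). Condition (N) says that the complete-data parametric estimate exists wherever the events lie within their regions. It is automatic when $p=0$.

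Set $\varepsilon=-2K_0'(0)/\{K_0(0)h^2\}$, which is $h^{-2}$ for the Gaussian kernel. Then, for a constant $\kappa$,

$$K_x(u)=1-\tfrac12\varepsilon|u-x|^2+\kappa\varepsilon^2|u-x|^4+O(\varepsilon^3). \tag{2}$$

We write the algorithm as $g_{r+1}=T_\varepsilon g_r$, with $g_0\in\mathcal B$.

### 2.2 The parametric limit

**Lemma 2.1.** *The map $T_0$ takes $\mathcal B$ into a compact subset of $\mathcal P_p$. For some $\varepsilon_0>0$, the map $(g,\varepsilon)\mapsto T_\varepsilon g$ is defined and smooth on $\mathcal B\times[0,\varepsilon_0]$, and each of its derivatives is bounded. The functions $T_\varepsilon g$ are uniformly Lipschitz.*

*Proof.* Consider the measures $\mu=\sum N_i\mu_i$, where $\mu_i$ is a probability measure on $S_i$. Their restrictions to $\mathcal P_p$ form a compact set. For each of them, the strictly concave function $\mu(\pi)-\nu(e^\pi)$ tends to $-\infty$ along every ray from $0$. This is clear if the direction is positive somewhere on $\mathcal M$, and follows from (N) otherwise. The compact set therefore lies in the range of $\pi\mapsto\nu(e^\pi\,\cdot)$, which is a diffeomorphism onto an open set.

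By compactness and the implicit function theorem, (1) has a solution for small $\varepsilon$ that is smooth in $x$, $\varepsilon$ and the left side. The derivatives of the left side in $g$ are cumulants of bounded variables, so they are uniformly bounded. ∎

On $\mathcal P_p$, the map $T_0$ is the EM algorithm for

$$\ell(\pi)=\sum_iN_i\log\int_{S_i}e^\pi-\nu(e^\pi).$$

Its fixed points are the critical points of $\ell$. At all other points $\ell(T_0\pi)>\ell(\pi)$, by Jensen's inequality. At a critical point $\pi$, the derivative $J=DT_0(\pi)$ maps $\mathcal B$ into $\mathcal P_p$ and satisfies

$$\nu(e^\pi\psi J\phi)=\sum_iN_i\operatorname{Cov}_{i,\pi}(\psi,\phi),\qquad\psi\in\mathcal P_p,\ \phi\in\mathcal B. \tag{3}$$

Thus $J$ is self-adjoint and positive semidefinite on $\mathcal P_p\subset L^2(e^\pi\nu)$. Its nonzero eigenvalues on $\mathcal B$ are positive and semisimple, and $\ker(J-I)$ is the kernel of the Hessian $\ell''(\pi)$.

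## 3 Convergence and the degree of the polynomial

**Theorem 3.1.** *Fix $d\ge1$, $p\ge0$ and a kernel satisfying (K).*

**A.** *Suppose $p=0$, or $d=1$ and $p\le2$. For each data set satisfying (N) there is an $H$ such that, for all $h>H$, local-EM converges uniformly from every $g_0\in\mathcal B$. When $p=0$ the limit does not depend on $g_0$, and $H$ depends only on $\mathcal M$ and $K$.*

**B.** *For every other pair $(d,p)$ there are a data set satisfying (N) and an $H$ such that, for each $h>H$, local-EM fails to converge from a nonempty open set of starting values. The window is a box, the regions are boxes with disjoint interiors holding one case each, and the offset is a positive step function.*

Part A rests on two lemmas.

**Lemma 3.1.** *Suppose $\ell$ has finitely many critical points, and let $\delta>0$. For all small $\varepsilon$, every orbit of $T_\varepsilon$ eventually stays within $\delta$ of a single critical point.*

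*Proof.* Put $\pi_r=T_0g_{r-1}$. By Lemma 2.1 these lie in a fixed compact set, $g_r=\pi_r+O(\varepsilon)$, and $\pi_{r+1}=T_0\pi_r+O(\varepsilon)$. It suffices to treat $\pi_r$.

Surround the critical points by *outer* balls of radius at most $\delta/2$, so small that no step leads from one to another. There is a $\gamma>0$ such that, for small $\varepsilon$, every step from outside these balls raises $\ell$ by at least $3\gamma$. Choose concentric *inner* balls so that $\ell$ is within $\gamma$ of the critical value at each of their points and at its successor. After reducing $\varepsilon$, every step from outside the inner balls raises $\ell$ by at least a fixed positive amount.

Since $\ell(\pi_r)$ is bounded, the inner balls are visited infinitely often. Between consecutive visits, either the sequence stays in one outer ball or the critical value rises by at least $\gamma$. The latter happens finitely often. ∎

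**Lemma 3.2.** *At each critical point, $\ell''$ is negative definite on $\mathcal P_{\lfloor p/2\rfloor}$. If $d=1$ and $p\in\{1,2\}$, there are finitely many critical points, and $\dim\ker(J-I)\le1$ at each.*

*Proof.* If $\phi^2\in\mathcal P_p$, the likelihood equations give $\nu(e^\pi\phi^2)=\mu_\pi(\phi^2)$. Hence

$$\ell''(\phi,\phi)=\sum_iN_i\operatorname{Var}_{i,\pi}\phi-\nu(e^\pi\phi^2)=-\sum_iN_i(E_{i,\pi}\phi)^2 .$$

If this vanishes, then $\phi$ has a zero in each $S_i$, and (N) forces $\phi^2=0$.

For $d=1$ and $p\in\{1,2\}$, the subspace in question is the hyperplane $\mathcal P_{p-1}$. This gives the bound on the kernel. Near a critical point, the equations $\ell'|_{\mathcal P_{p-1}}=0$ define an analytic arc parametrized by the coefficient of $u^p$. The remaining equation is analytic on the arc, so its zeros are isolated or fill the arc. The non-isolated critical points thus form a compact set on which the coefficient of $u^p$ has no maximum, and that set must be empty. The critical set is compact and discrete, hence finite. ∎

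**Proof of Theorem 3.1 A:** For $p=0$,

$$DT_\varepsilon(g)\phi\,(x)=\sum_iN_i\operatorname{Cov}_{i,g}(K_x,\phi)\big/\mu_g(K_x).$$

Let $K_{\max}$ and $K_{\min}$ be the extreme values of $K_x(u)$ on $\mathcal M^2$. Each covariance is at most $\frac12(K_{\max}-K_{\min})\|\phi\|$ in absolute value. So $T_\varepsilon$ is a contraction whenever $K_{\max}<3K_{\min}$.

Now let $d=1$ and $p\in\{1,2\}$. At each critical point, split $\mathcal B=E^s\oplus E^c\oplus E^u$ according as the spectrum of $J$ is below, at or above $1$. Then $\dim E^c\le1$ and $J=I$ on $E^c$. Choose an equivalent norm, equal to the maximum of the norms of the three components, in which $J|_{E^s}$ and $(J|_{E^u})^{-1}$ have norm at most $b<1$. Fix $0<\eta<(1-b)/2$.

By Lemmas 2.1, 3.1 and 3.2, for small $\varepsilon$ the increments $\Delta_r=g_{r+1}-g_r$ of any orbit eventually satisfy

$$\|\Delta_{r+1}-J\Delta_r\|\le\eta\|\Delta_r\|$$

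for the $J$ of one critical point. We may assume that no $\Delta_r$ is zero. Call a component *dominant* if it attains $\|\Delta_r\|$. There are three possibilities.

- The $E^u$ component is dominant at some step. Since $b^{-1}-\eta>1+\eta$, it stays dominant and grows geometrically. This is impossible for a bounded orbit.
- The $E^c$ component is dominant at some step. Since $1-\eta>b+\eta$, it stays dominant and keeps its sign. The tail of $\sum\|\Delta_r\|$ then telescopes, and is finite because the orbit is bounded.
- The $E^s$ component is always dominant. Then $\|\Delta_{r+1}\|\le(b+\eta)\|\Delta_r\|$.

Hence $\sum\|\Delta_r\|<\infty$. ∎

## 4 Failure of convergence for degree two and above

Let $p\ge2$, let $\mathcal M$ be a box, and place one case in each region. Write $E_i$ for the uniform average over $S_i$, and put $\mu=\sum E_i$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$, let $\Pi$ be the orthogonal projection onto $\mathcal P_p$, and let $\mathcal K(x,u)$ be its kernel. We shall choose the regions so that

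$$V=\{\phi\in\mathcal P_p:\ E_i\phi=0\text{ for all }i\}$$

has dimension two. Define

$$L\psi=\sum_{k=1}^du_k\,\Pi(u_k\psi)-\tfrac12|u|^2\psi,\qquad M\psi(u)=\int\psi(x)\mathcal K(x,u)|u-x|^4\,\mu(\mathrm dx).$$

For $\psi\in\mathcal P_p$ we have $M\psi-|u|^4\psi\in\mathcal P_{p+3}$.

Let $\rho$ be a linear functional on $\mathcal P_{3p}$ that vanishes on $\mathcal P_{2p}$. It defines a quadratic vector field $X_\rho$ on $V$ by

$$\langle\psi,X_\rho(\phi)\rangle=\kappa\rho(M\psi)+\rho(\phi L\psi)+\tfrac12\rho(\phi^2\psi),\qquad\phi,\psi\in V. \tag{4}$$

The first and last terms are gradients. Rotation can only come from the asymmetry of the middle term.

A *trap* for a vector field is a nonempty compact set $D$ that contains no zero of the field and is mapped into its own interior by the flow at some positive time. Having a trap is preserved by affine changes of coordinates, by positive rescaling of time, and by small changes in the coefficients.

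**Proposition 4.1.** *Suppose (N) holds, $\dim V=2$ and $X_\rho$ has a trap. Then there is a positive step offset such that, for every small $\varepsilon>0$, local-EM fails to converge from a nonempty open set of starting values.*

**Proposition 4.2.** *Let $d=1$ and $p\ge3$, or $d\ge2$ and $p\ge2$. For any $\kappa$, there are disjoint boxes and a functional $\rho$ satisfying the hypotheses of Proposition 4.1.*

Together these prove Theorem 3.1 B for $p\ge2$. The second is proved in the appendix.

**Proof of Proposition 4.1:**

*The offset.* Positive step functions define a convex cone of functionals on $\mathcal P_{3p}$. Its dual cone consists of the polynomials that are nonnegative on $\mathcal M$. Since $\mu$ is strictly positive on the nonzero ones, it lies in the interior of the cone. After multiplying $\rho$ by a small positive constant, we may therefore choose $\mathcal O$ so that

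$$\mu-\nu=\rho\quad\text{on }\mathcal P_{3p}.$$

Then $T_00=0$, and (3) becomes $\langle\psi,J\phi\rangle=\langle\psi,\phi\rangle-\sum_iE_i\psi\,E_i\phi$. So $J=I$ on $V$. Also $J$ preserves $V^\perp\subset\mathcal B$ and has spectral radius below $1$ there. We renorm $V^\perp$ so that $J$ is a contraction on it.

*The expansion.* Let $g=\varepsilon\phi$, with $\phi$ in a bounded subset of $V$. Since $E_i\phi=0$,

$$E_{i,g}f=(1-\tfrac12\varepsilon^2E_i\phi^2)\,E_i(fe^g)+O(\varepsilon^3)$$

for bounded $f$. By (2),

$$K_xe^g=1+\varepsilon(\phi-\tfrac12|u-x|^2)+\varepsilon^2W_x+O(\varepsilon^3),\qquad W_x=\tfrac12\phi^2-\tfrac12\phi|u-x|^2+\kappa|u-x|^4 .$$

After multiplication by $\psi\in\mathcal P_p$, the terms of orders $1$ and $\varepsilon$ lie in $\mathcal P_{2p}$, where $\mu=\nu$. At the trial value $\pi_x=g$, the left side of (1) therefore exceeds the right by $\varepsilon^2R_x(\psi)+O(\varepsilon^3)$, where

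$$R_x(\psi)=\rho(\psi W_x)-\tfrac12\sum_iE_i\phi^2\,E_i\psi .$$

It follows that $\langle\psi,\pi_x-g\rangle=\varepsilon^2R_x(\psi)+O(\varepsilon^3)$. Taking $\psi=\mathcal K(x,\cdot)$ gives

$$T_\varepsilon(\varepsilon\phi)=\varepsilon\phi+\varepsilon^2Y_\phi+O(\varepsilon^3),\qquad Y_\phi(x)=R_x\{\mathcal K(x,\cdot)\}.$$

Now pair $Y_\phi$ with $\psi\in V$. The sum over $i$ disappears because $E_i\psi=0$. The first and last terms of $W_x$ give $\frac12\rho(\phi^2\psi)$ and $\kappa\rho(M\psi)$. The middle term gives $\rho(\phi L\psi)-\frac12\rho\{\phi\,\Pi(|u|^2\psi)\}$, whose second part vanishes because its argument lies in $\mathcal P_{2p}$. So the projection of $Y_\phi$ onto $V$ is $X_\rho(\phi)$.

*The orbits.* Write $g_r=\varepsilon\phi_r+\varepsilon^2y_r$, with $\phi_r\in V$ and $y_r\in V^\perp$. By Lemma 2.1, uniformly on bounded sets,

$$\phi_{r+1}=\phi_r+\varepsilon X_\rho(\phi_r)+O(\varepsilon^2),\qquad y_{r+1}=Jy_r+Y_{\phi_r}-X_\rho(\phi_r)+O(\varepsilon).$$

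While $\phi_r$ stays in a given bounded set, a sufficiently large ball of values of $y_r$ is invariant. The first recursion is then an Euler scheme for $X_\rho$.

Let the flow at time $s$ map the trap $D$ into its interior. If $\phi_0\in D$, then after $\lfloor s/\varepsilon\rfloor$ steps the scheme is within $O(\varepsilon)$ of the flow, and so is back in $D$. The orbit thus visits $D$ infinitely often. At each visit $\|\phi_{r+1}-\phi_r\|\ge c\varepsilon$ for a fixed $c>0$, because $X_\rho$ has no zero in $D$. The orbit does not converge, and the starting values allowed form a set with interior points. ∎

## 5 Local linear examples

Here $p=1$, and the data are symmetric under $u\mapsto-u$. Adding a constant to $g$ does not change $T_\varepsilon g$, and rescaling the counts or the offset only adds a constant to $T_\varepsilon g$. We may therefore take $\sum N_i=\nu(\mathcal M)=1$ and normalize all iterates to vanish at the origin.

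### 5.1 A recursion for the slope

Define $F$ by $T_0(\theta\cdot x)=F(\theta)\cdot x$, and write

$$T_\varepsilon g=T_0g+\varepsilon\chi(g)+\varepsilon^2R_\varepsilon(g).$$

Let $f$ be the exponential tilt of $\nu$ with the same mean $m$ as $\mu_g$, and let $\Sigma$ be its covariance matrix. Differentiating (1) at $\varepsilon=0$ gives, up to additive constants,

$$\begin{aligned}\chi(g)(x)&=-\tfrac12\int\{1+(x-m)^T\Sigma^{-1}(u-m)\}\,|u-x|^2\,(\mu_g-f)(\mathrm du)\\&=(x-m)^T\Sigma^{-1}B(x-m)-\tfrac12(x-m)^T\Sigma^{-1}c,\end{aligned} \tag{5}$$

where $B=(\mu_g-f)\{(u-m)(u-m)^T\}$ and $c=(\mu_g-f)\{(u-m)|u-m|^2\}$.

So $T_0g+\varepsilon\chi(g)$ is a quadratic polynomial. Let $\Theta_\varepsilon(g)$ be its gradient at the origin. Let $\Omega$ be the matrix of the $\varepsilon\theta$ term in the expansion of $\Theta_\varepsilon\{\theta\cdot x+\varepsilon\chi(0)\}$. Neither $F$ nor $\Omega$ depends on the kernel.

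**Lemma 5.1.** *For small $\varepsilon$ there is an open set $\mathcal U$ of starting values, containing every nonconstant affine function and every fixed point that is not even, with the following property. Orbits from $\mathcal U$ satisfy $g_r=\theta_r\cdot x+O(\varepsilon)$ with $\theta_r\neq0$ for $r\ge1$, and for $r\ge2$,*

$$\theta_{r+1}=F(\theta_r)+\varepsilon\Omega\theta_r+O\{\varepsilon|\theta_r|(\varepsilon+|\theta_r|^2)\}. \tag{6}$$

*Proof.* For $r\ge1$ write $g_r=\theta_r\cdot x+\varepsilon q_r+\varepsilon^2y_r$. Here $\theta_r=\Theta_\varepsilon(g_{r-1})$, $q_r$ is the quadratic part of $\chi(g_{r-1})$, and $y_r=R_\varepsilon(g_{r-1})$. All three are uniformly bounded.

Let $g^o$ denote the odd part of $g$. By symmetry, $\Theta_\varepsilon(g)$ and $R_\varepsilon(g)^o$ are odd functions of $g^o$ when the even part is fixed. Both are therefore $O(\|g^o\|)$. Moreover, changing the even part by $e$ changes $\Theta_\varepsilon(g)$ by $O(\|g^o\|\|e\|)$.

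Along each ray of values of $\theta$, the radial component of the mean of $\mu_{\theta\cdot x}$ increases from $0$ with positive derivative. Hence $|F(\theta)|$ is at least a constant times $\min(1,|\theta|)$.

Consider, for a large constant $C_0$, the condition

$$\|y_r^o\|<C_0|\theta_r|. \tag{7}$$

For small $\varepsilon$ it implies $\theta_{r+1}=F(\theta_r)+O(\varepsilon|\theta_r|)$ and $\|y_{r+1}^o\|=O(|\theta_r|)$, with constants free of $C_0$. So (7) passes from $r$ to $r+1$. Let $\mathcal U$ be the set where it holds at $r=1$. The same bounds put every nonconstant affine function in $\mathcal U$. At a fixed point $\|y^o\|=O(|\theta|+\varepsilon^2\|y^o\|)$, which gives (7) unless the fixed point is even.

Finally, $q_r$ is an even function of $g_{r-1}^o$. For $r\ge2$ this gives $q_r=\chi(0)+O(\varepsilon+|\theta_{r-1}|^2)$, and we also have $|\theta_{r-1}|=O(|\theta_r|)$. Within the error in (6), we may thus replace $g_r$ by $\theta_r\cdot x+\varepsilon\chi(0)$. Taylor's theorem and oddness in $\theta_r$ complete the proof. ∎

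We now compute $\Omega$ for a *pinwheel*. Its regions are the $n$ rotations, through multiples of $2\pi/n$, of

$$S=[-1,2]\times[1,2].$$

Here $n\ge4$ is even, each region holds one case, and $\nu$ is invariant under the same rotations. A uniform point of $S$ is $t+v$, with $t=(\frac12,\frac32)$ and $C=\operatorname{Cov}(v)=\operatorname{diag}(\frac34,\frac1{12})$. Put $\sigma=\frac12\operatorname{tr}C=\frac5{12}$ and $\beta=\frac12|t|^2=\frac54$. Direct integration gives $\operatorname{Var}|v|^2=\frac{41}{90}$ and $E|v|^4=\frac{23}{20}$.

Identify $\mathbb R^2$ with $\mathbb C$. Averaging a matrix $G$ over conjugation by the rotations gives multiplication by $\frac12\operatorname{tr}G+\frac i2(G_{21}-G_{12})$. On $S$,

$$\operatorname{Cov}(u|u|^2,u)=2tt^TC+|t|^2C+E(|v|^2vv^T),$$

and the average of this matrix is

$$\bar G=t^TCt+\sigma|t|^2+\tfrac12E|v|^4+i\,t_1t_2(C_{11}-C_{22})=\tfrac{239}{120}+\tfrac i2 .$$

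Suppose that $\nu$ has covariance $\sigma I$. At $g=0$ we then have $B=\beta I$ and $\chi(0)=\beta|x|^2/\sigma$. There are two contributions to $\Omega$.

First, the term $\varepsilon\chi(0)$ shifts $m$ by $\varepsilon\beta/\sigma$ times the average joint cumulant of $u$, $\theta\cdot u$ and $|u|^2$. That average is $\frac12\operatorname{Var}(|v|^2)\,\theta$. The slope shifts by $1/\sigma$ times the shift in $m$.

Second, at $g=\theta\cdot x$ we have, to first order,

$$m=\sigma\theta,\qquad c=(\mu_g-f)(u|u|^2)-4\beta m,\qquad(\mu_g-f)(u|u|^2)=\{\bar G-\tfrac12\nu(|u|^4)\}\theta .$$

By (5), the gradient of $\chi(g)$ at the origin is $-2\beta m/\sigma-c/(2\sigma)$, in which the terms involving $\beta$ cancel. Adding the two contributions,

$$\Omega=\frac1\sigma\Big\{\frac{\beta}{2\sigma}\operatorname{Var}|v|^2+\frac14\nu(|u|^4)-\frac12\bar G\Big\}=\frac35\,\nu(|u|^4)-\frac34-\frac35\,i. \tag{8}$$

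### 5.2 A map with five tracts

Tile $\mathcal M=[-2,2]^2$ by the central square $[-1,1]^2$ and the four rectangles of the pinwheel with $n=4$. The central tract has offset $45$ and no cases. Each outer tract has offset $1$ and one case. Condition (N) holds, since no supporting line of $\mathcal M$ meets all four rectangles.

**Theorem 5.1.** *For this map and all large $h$, local linear local-EM has exactly one fixed point. From every starting value in an open set containing all nonconstant affine functions, $g_r=\theta_r\cdot x+O(\varepsilon)$, where for all large $r$*

**A.** *$0.8\,\varepsilon\le|\theta_r|^2\le\varepsilon$, and*

**B.** *each step turns $\theta_r$ clockwise through an angle between $0.59\,\varepsilon$ and $0.61\,\varepsilon$.*

The direction of greatest estimated risk thus circles the map for ever. With a Gaussian kernel, one circuit takes about $10.5\,h^2$ iterations.

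*Proof.* The measure $\nu$ mixes the uniform distributions on $[-1,1]^2$ and $[-2,2]^2$ with weights $\frac{11}{12}$ and $\frac1{12}$. Its covariance is $\frac5{12}I$, and $\nu(|u|^4)=\frac75$. By (8),

$$\Omega=0.09-0.6\,i .$$

Put $c_j=\cosh\theta_j$. After the intercept is profiled out, the log likelihood is, up to a constant,

$$\bar\ell(\theta)=\frac12\sum_{j=1}^2\log\frac{2c_j+1}{c_j+1}-\log(11+c_1c_2).$$

If $\theta_1\ne0$, then

$$\frac{\partial\bar\ell}{\partial c_1}\le\frac1{4c_1^2+6c_1+2}-\frac1{11+c_1}<0,$$

and similarly for $\theta_2$. The only critical point is therefore $\theta=0$. By Lemma 3.1, for small $\varepsilon$ every orbit eventually has $|\theta_r|$ below a prescribed small constant.

Expansion gives $\bar\ell(\theta)=\bar\ell(0)-Q(\theta)/1152+O(|\theta|^6)$, where

$$Q=13\theta_1^4+22\theta_1^2\theta_2^2+13\theta_2^4=|\theta|^4\{13-\sin^2(2\arg\theta)\}.$$

An EM step moves the fitted mean by $\nabla\bar\ell$, so $F(\theta)=\theta-\nabla Q/480+O(|\theta|^5)$. Now (6) becomes

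$$\frac{\theta_{r+1}}{\theta_r}=1+(0.09-0.6\,i)\,\varepsilon-\gamma_r|\theta_r|^2+O\{(\varepsilon+|\theta_r|^2)^2\}, \tag{9}$$

with $\frac1{10}\le\operatorname{Re}\gamma_r\le\frac{13}{120}$ and $|\operatorname{Im}\gamma_r|\le\frac1{240}$.

The modulus therefore increases geometrically while $|\theta_r|^2\le0.82\,\varepsilon$, and decreases geometrically while $|\theta_r|^2\ge0.95\,\varepsilon$. Its relative change in one step is $O(\varepsilon+|\theta_r|^2)$, so A follows. Taking arguments in (9) gives B.

In particular $\mathcal U$ contains no fixed point, so all fixed points are even. On even functions $T_0=0$, and $T_\varepsilon$ is a contraction by Lemma 2.1. Hence there is exactly one fixed point. ∎

**Proof of Theorem 3.1 B for $p=1$:** Theorem 5.1 covers $d=2$. For $d>2$, multiply the window by $[-1,1]^{d-2}$ and each region by $[-\frac12,\frac12]^{d-2}$, keeping the offset constant in the new coordinates. Condition (N) still holds.

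With the Gaussian kernel, (1) factorizes when $g$ is a sum of functions of the old and the new coordinates. So $F$ and $\Omega$ split into blocks, and this holds for every kernel because they do not depend on it. The planar block is unchanged, and the other block of $F$ has derivative $\frac14I$ at the origin.

Write the slope as $(\theta,\theta')$. By (6), the set where $0.8\,\varepsilon\le|\theta|^2\le\varepsilon$ and $|\theta'|\le\varepsilon$ is invariant, and (9) holds on it. Starting values near a linear function with $|\theta|^2=0.9\,\varepsilon$ and $\theta'=0$ enter this set and rotate for ever. ∎

### 5.3 Oscillations of a fixed size

The oscillations so far shrink as $h$ grows. They need not shrink until $h$ is exponentially large in the number of cases.

**Theorem 5.2.** *There are a two-valued offset on the disc of radius $3$ and constants $H_0,c_0>0$ with the following property. For the pinwheel with $n$ cases, where $n$ is even and large, and for every $h\in[H_0,2^n]$, there is a nonempty open set of starting values from which $|\theta_r|\ge c_0$ for all $r\ge1$ and $\arg\theta_r\to-\infty$.*

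*Proof.* Let $\nu$ mix the uniform distributions on the discs of radii $1$ and $3$, with weights $1-w$ and $w$. At $w=\frac1{12}$ its covariance is $\sigma I$. All regions lie in the disc of radius $\sqrt8$, so the constants of Lemmas 2.1 and 5.1 are uniform in $n$ and in $w$ near $\frac1{12}$.

Let $F_\infty$ be the EM map obtained by averaging over all rotations of $S$. Then $F_\infty(\theta)/\theta$ is real and depends only on $|\theta|$, say

$$F_\infty(\theta)/\theta=1+a-b|\theta|^2+O(|\theta|^4).$$

At $w=\frac1{12}$ we have $a=0$ and $b>0$. Indeed, the fourth cumulant of the uniform distribution on $S$ is negative in every direction, while that of $\nu$ is $\frac{23}{24}-\frac{25}{48}>0$.

Fix $w$ slightly below $\frac1{12}$, so that $a$ is small and positive. Then $F_\infty$ maps the annulus $a/(2b)\le|\theta|^2\le2a/b$ into its interior. By (8), $\operatorname{Im}\Omega=-\frac35+O(a)$.

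The function $\log\int_Se^{\theta\cdot u}\,\mathrm du$ is analytic near $0$. Its averages over $n$ rotations and over all rotations have the same Taylor terms of degree below $n$. If $a$ is small enough, it follows that $F/\theta-F_\infty/\theta=O(5^{-n})$ on the annulus. For $h\le2^n$ this is $o(\varepsilon)$ as $n\to\infty$.

For large $H_0$ and $n$, Lemma 5.1 now shows that an orbit started near a linear function with slope in the annulus keeps its slope there. By (6), each step from $r=2$ onwards turns the slope clockwise by at least $\varepsilon/2$. ∎

**Remark:** Once an orbit is in the invariant region, the arguments of §4 and §5 tolerate an extra error $O(\varepsilon^3)$ at each step, since it is absorbed by the remainders. The EMS implementation replaces $e^{g_r}$ by its averages over the cells of a partition. If the cells have diameter at most $\varepsilon^3$, Lemma 2.1 shows that this causes an error of that size. So EMS on a fine enough partition also has non-convergent orbits in these examples. For the same reason, at each fixed large $h$ the failure survives sufficiently small changes of the offset.

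## 6 Discussion

Theorem 3.1 confirms the observation of Fan et al. (2011) about intensity estimation for locally constant fits in any dimension. Under (N), it also confirms it for local linear and local quadratic fits in time. It shows that no other pair $(d,p)$ admits such a theorem for general offsets.

Those authors also ask what criterion local-EM optimizes. For local linear fitting on the map of §5.2 at large bandwidths, no continuous function on $\mathcal B$ increases strictly at every step away from a fixed point. If one did, all limit points of the iterates would be fixed points, whereas the rotating orbits are relatively compact and stay away from the only fixed point. This occurs although the limiting likelihood has a unique stationary point.

The results have limits. We do not assert uniqueness of the limit in part A when $p\ge1$, and we do not treat data that violate (N). The counterexamples use nonconstant offsets, and those of part B are tuned so that the limiting information matrix is singular. For density estimation, where the offset is constant, part A applies but we do not know whether it is sharp.

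## A Appendix

### A.1 Planar fields with traps

We use three classical facts. The first two are in Perko (2001). The third is the Dulac–Kapteyn classification, in the form given by Żołądek (1994).

1. A zero of an analytic planar field whose linear part has zero trace and positive determinant is a centre or a focus.
2. The return map of a closed orbit has derivative $\exp\oint\operatorname{div}X\,\mathrm dt$.
3. The origin is a centre of $\dot z=iz+Az^2+Bz\bar z+C\bar z^2$ exactly when $B=0$; or $2A+\bar B=0$; or $A=2\bar B$ and $|B|=|C|$; or $\operatorname{Im}(AB)=\operatorname{Im}(\bar B^3C)=\operatorname{Im}(A^3C)=0$.

The next lemma is the usual Hopf argument.

**Lemma A.1.** *Let $X^s$ be a continuous family of quadratic fields with a common zero. Suppose the linear part there has positive determinant, and its trace changes sign at $s=0$. If the zero is not a centre of $X^0$, then $X^s$ or $-X^s$ has a trap for some $s$.*

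*Proof.* After a possible change of sign, the zero is asymptotically stable for $X^0$. It has a compact neighbourhood $D_0$, containing no other zero, that the flow $\Phi$ at some positive time maps into its interior. This remains true for small $s$. Choose $s$ so that the trace is positive. The zero is then a source, and a small open ellipse $U$ around it satisfies $\bar U\subset\Phi(U)$. The set $D_0\setminus U$ is a trap. ∎

**Lemma A.2.** *For every $\kappa$ there are $a_1,a_2,a_3$ such that the field*

$$\dot\xi=\eta(1+\xi+\tfrac12a_2\eta),\qquad\dot\eta=\kappa-\tfrac18+a_1\eta+\tfrac12\xi^2+a_2\xi\eta+\tfrac12a_3\eta^2, \tag{10}$$

*or its negative, has a trap. The quadratic part of (10) is a gradient.*

*Proof.* The quadratic part is the gradient of $\frac12\xi^2\eta+\frac12a_2\xi\eta^2+\frac16a_3\eta^3$. Take $a_2=4$, $a_3=q$ and $a_1=2-4\kappa-q/8$. Then $(-\frac32,\frac14)$ is a zero for every $q$, with trace $(q-30-32\kappa)/8$.

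When the trace vanishes, move this zero to the origin. The field becomes $G\zeta+N(\zeta)$, where $\zeta=(\xi,\eta)$ and

$$G=\frac14\begin{pmatrix}1&2\\-2&-1\end{pmatrix},\qquad N=(\xi\eta+2\eta^2,\ \tfrac12\xi^2+4\xi\eta+\tfrac12q\eta^2).$$

Here $\det G>0$, and the divergence is $e\cdot\zeta$ with $e=(4,1+q)$.

Suppose the origin is a centre, and let a bar denote the time average over a closed orbit. The return map is the identity, so $e\cdot\bar\zeta=0$. Also $G\bar\zeta+\bar N=0$. Since $G^{-1}$ is a multiple of $G$, we obtain $e\cdot G\bar N=0$.

Rescale and let the orbit shrink to the origin. For the linear flow, $\overline{\xi^2}:\overline{\xi\eta}:\overline{\eta^2}=2:-1:2$, so $\bar N$ becomes proportional to $(3,q-3)$. But

$$4\,e\cdot G(3,q-3)^T=-(q-2)^2-11\ne0 .$$

The origin is therefore not a centre, and Lemma A.1 applies. ∎

### A.2 Small boxes

Let $Z$ be a set of $\dim\mathcal P_p-2$ interior points of $\mathcal M$, and let $z_1\neq z_2$ belong to $Z$. Let $D_jf$ be a first partial derivative of $f$ evaluated at $z_j$. Suppose that the values of $f$ on $Z$, together with $D_1f$ and $D_2f$, determine a unique interpolant $\mathcal Hf\in\mathcal P_p$.

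Centre a box at each point of $Z$. All half-sides are $\delta^2$, except that the box at $z_j$ has half-side $s_j\delta$ in the direction of $D_j$, where $s_j>0$. For polynomials of bounded degree, the box averages are $f(z)+O(\delta^2)$, and

$$\sum_i\operatorname{Cov}_i(f,\tilde f)=\tfrac13\delta^2\sum_{j=1}^2s_j^2\,D_jf\,D_j\tilde f+O(\delta^4). \tag{11}$$

**Lemma A.3.** *For small $\delta$, (N) holds and $\dim V=2$. As $\delta\to0$, the space $V$ tends to $V_0=\{\phi\in\mathcal P_p:\phi|_Z=0\}$, and $\Pi f\to\mathcal Hf$ for every polynomial $f$.*

*Proof.* A nonnegative member of $V_0$ has zero gradient on $Z$, and so is zero. By compactness of the unit sphere of $\mathcal P_p$, (N) holds for small $\delta$. The claims about $V$ hold because the evaluations on $Z$ are linearly independent.

By (11) and the estimate for the box averages, the $L^2(\mu)$ norm on $\mathcal P_p$ is at least a constant times $\delta$ times the coefficient norm. On the other hand,

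$$\|\Pi f-\mathcal Hf\|_{L^2(\mu)}\le\|f-\mathcal Hf\|_{L^2(\mu)}=O(\delta^2).$$

So the coefficients of $\Pi f-\mathcal Hf$ are $O(\delta)$. ∎

### A.3 Proof of Proposition 4.2

Since $X_{-\rho}=-X_\rho$, a trap for either sign is enough.

**The case $d\ge2$, $p\ge2$.** Put $s=u_1+\dots+u_d$. The nonnegative integer points with $s\le p$ are unisolvent for $\mathcal P_p$. Obtain $Z$ by removing $0$ and $(p,0,\dots,0)$, and let $\mathcal M$ be a large box. Then $V_0$ is spanned by

$$\prod_{j=0}^{p-1}(u_1-j)\qquad\text{and}\qquad\prod_{j=1}^{p}(s-j).$$

For any distinct $z_1,z_2\in Z$, take $D_jf=\partial_jf(z_j)$. The matrix of $D_1,D_2$ on these two polynomials is triangular with nonzero diagonal, so Lemma A.3 applies.

Let $\psi_1,\psi_2$ be the basis of $V_0$ dual to $D_1,D_2$. Then $\mathcal H(u_k\psi_i)=(z_i)_k\psi_i$, and so $L\psi_i\to(z_i\cdot u-\frac12|u|^2)\psi_i$.

We claim that the four limits of $\psi_jL\psi_i$ and the four cubic monomials in $\psi_1,\psi_2$ are linearly independent modulo $\mathcal P_{2p}$. Suppose that

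$$\sum_{i,j}a_{ij}(z_i\cdot u-\tfrac12|u|^2)\psi_i\psi_j+P(\psi_1,\psi_2)\in\mathcal P_{2p},$$

where $P$ is a cubic form. Let $Q$ be the quadratic form with coefficients $a_{ij}$. The leading forms $f_1,f_2$ of $\psi_1,\psi_2$ span the same space as $u_1^p$ and $s^p$, so they are algebraically independent.

If $p\ge3$, degree $3p$ gives $P=0$, and then degree $2p+2$ gives $Q=0$. If $p=2$, degree six gives $|u|^2Q(f_1,f_2)=2P(f_1,f_2)$. The substitution $u_2\mapsto u_2-2s$ fixes $f_1$ and $f_2$ but changes $|u|^2$, so again $Q=P=0$. What remains is $a_{12}\{(z_1-z_2)\cdot u\}\psi_1\psi_2$, which has degree $2p+1$ unless $a_{12}=0$. This proves the claim.

Independence persists for small $\delta$. By (4), we may then prescribe the linear part of $X_\rho$ freely, and its quadratic part as any gradient.

By Lemma A.2, some field $G\zeta+\nabla P(\zeta)$, with $P$ a cubic form, has a trap. Choose $\rho_\alpha$, affine in $\alpha$, so that in orthonormal coordinates

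$$X_{\rho_\alpha}(\zeta)=b_\alpha+G\zeta+\alpha\nabla P(\zeta).$$

The constant $b_\alpha$ stays bounded as $\alpha\to0$. In the coordinate $\zeta'=\alpha\zeta$ the field is $\alpha b_\alpha+G\zeta'+\nabla P(\zeta')$, which has a trap for small $\alpha>0$.

**The case $d=1$.** Take $p-1$ disjoint closed intervals in the interior of $\mathcal M$. A nonnegative polynomial with a zero in each has at least $2(p-1)>p$ zeros, counted with multiplicity, so (N) holds.

Every member of $V$ has a zero in each interval. Hence the $p-1$ constraints are independent already on $\mathcal P_{p-2}$. So $V$ has an orthonormal basis $\phi_1,\phi_2$ of exact degrees $p-1$ and $p$, with leading coefficients $l_1,l_2>0$. Moreover

$$L\phi_1=\tfrac12u^2\phi_1,\qquad L\phi_2+\tfrac12u^2\phi_2\in\mathcal P_{p+1}.$$

These opposite signs produce the rotation. Put

$$\omega=\tfrac12l_1l_2\,\rho(u^{2p+1}),\qquad\tau=\rho(\phi_2L\phi_2),\qquad c_j=\rho(\phi_1^{3-j}\phi_2^j).$$

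For $\phi=x\phi_1+y\phi_2$, the field (4) is

$$\begin{aligned}\dot x&=\omega y+\tfrac12c_0x^2+c_1xy+\tfrac12c_2y^2,\\ \dot y&=\kappa\rho(u^4\phi_2)-\omega x+\tau y+\tfrac12c_1x^2+c_2xy+\tfrac12c_3y^2.\end{aligned} \tag{12}$$

*Suppose $p\ge4$.* The constant term vanishes. The numbers $\omega,\tau,c_2,c_3$ are values of $\rho$ at polynomials of the distinct degrees $2p+1<2p+2<3p-1<3p$. They can therefore be prescribed in turn, and the choice of $c_2,c_3$ does not affect $c_0,c_1$.

Take $\omega=-1$ and $\tau=0$. With $z=x+iy$, the field has the form in fact 3, where

$$8A=c_0+c_2-i(c_1+c_3),\qquad B=2\bar A,\qquad8C=c_0-3c_2+i(3c_1-c_3).$$

As a polynomial in $(c_2,c_3)$, the quantity $8^4\operatorname{Im}(A^3C)$ has leading part $8c_2^3c_3$. Choose $c_2,c_3$ to make it nonzero. Then $A\ne0$, and none of the centre conditions holds. Varying $\rho(u^{2p+2})$ changes the sign of the trace $\tau$, so Lemma A.1 gives a trap.

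*Suppose $p=3$.* Normalize $l_1l_2\,\rho(u^7)=1$. Then $\omega=\frac12$, $c_0=0$, $c_1=l_1$, and the constant term is $\kappa/l_1$. The substitution $\xi=l_1x-\frac12$, $\eta=l_1y$ turns (12) into (10), with

$$a_2=c_2/l_1,\qquad a_3=c_3/l_1,\qquad a_1=\tau+\tfrac12a_2 .$$

We can prescribe $a_2$ and $a_3$ through $\rho(u^8)$ and $\rho(u^9)$. The remaining coefficient depends only on the two intervals:

$$a_1=\rho\{u\phi_2\,\Pi(u\phi_2)\}+\tfrac12\rho\{(\phi_1/l_1-u^2)\phi_2^2\}=\frac{l_2}{l_1}\Big(b+\frac{b'}2\Big).$$

Here $b$ is the coefficient of $u^3$ in $\Pi(u\phi_2)/l_2$, and $b'$ is the coefficient of $u$ in $\phi_1/l_1$.

Centre the intervals at $\pm1$, with half-lengths $\delta\sqrt{1\pm m}$, where $|m|<1$. By Lemma A.3 and (11), as $\delta\to0$,

$$\phi_1/l_1\to u^2-1,\qquad\phi_2/l_2\to(u^2-1)(u-m),\qquad l_2/l_1\to(1-m^2)^{-1/2},$$

and $\Pi(u\phi_2)/l_2\to(u^2-1)(1-mu)$. Hence $a_1\to-m/\sqrt{1-m^2}$.

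So $a_1$ is a continuous function of the two half-lengths on $(0,1)^2$ that is unbounded above and below, and it takes every real value. The field of Lemma A.2 can therefore be realized. ∎
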